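# An Exact Disturbance Threshold for Decentralized $k$-hop Prescribed Performance Observers on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how irregular a disturbance can be before the $k$-hop Prescribed Performance State Observer of Zaccherini, Liu and Dimarogonas hits its funnel boundary. The observer is unchanged. The graph is any fixed digraph in which all estimators are reachable from the target. The integrated disturbance and the measurement noise are continuous, and their roughness is measured on the scale $\sqrt{\tau\ln(1/\tau)}$. Consider a scalar target with locally Lipschitz drift, a trajectory defined for all time, and locally bounded input estimation errors. The funnels are invariant for all signals of roughness at most $b$, unless some nonzero $z\ge0$ satisfies $(Mz)_j+1/z_j\le b_j$ on its support, where $M$ is the pinned Laplacian. If such a $z$ exists and the drift is globally Lipschitz, a signal of that roughness causes boundary contact from any given admissible initial state. The criterion is therefore exact, including the critical case. We also obtain the exact condition on the funnel widths and the corresponding threshold for power-law corrections.

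## I. Introduction

Cooperative tasks in heterogeneous multi-agent systems (MAS) often couple agents that do not communicate directly. These agents must estimate each other's states through their neighbors, with errors that are controlled during the transient. Prescribed Performance Control [3] and funnel coupling [4] provide such control through feedback that diverges at the boundary of a funnel. This feedback is undefined on the boundary, so it matters exactly which disturbances can push the system there.

Zaccherini, Liu and Dimarogonas [1] introduced a decentralized $k$-hop Prescribed Performance State Observer ($k$-hop PPSO). Their main result, [1, Thm. 1], assumes an undirected graph, bounded disturbances, bounded input estimation errors, noiseless measurements, and an eigenvalue bound on the funnel widths. Their later work [2] treats directed switching graphs under a dwell-time condition. It retains bounded disturbances and uses a singular value bound on the widths. Both results give sufficient conditions only. Stochastic prescribed performance consensus is studied in [5], with probabilistic guarantees.

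More is known about a single equation with singular drift. For the real Loewner equation $\dot x=2/(x-\lambda(t))$, Lind [7], following Marshall and Rohde [6], identified $4$ as the sharp Hölder-$1/2$ constant of $\lambda$ for collisions. Di Nunno, Mishura and Yurchenko-Tytarenko [8] showed that a scalar barrier of order $r^{-\gamma}$ withstands forcing of Hölder exponent strictly above $1/(1+\gamma)$. These results do not decide the network problem. Several agents can approach their boundaries together, and the correction of one can push its neighbors outward.

We solve the network problem at the critical regularity. Under Assumptions 1–3 below, with globally Lipschitz drift for all necessity statements, we obtain the following.

1. A finite system of inequalities decides whether the funnels withstand all disturbances and noises of a given roughness (Theorem 1). To our knowledge, no exact criterion of this kind was available for a network.
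2. The observer of [1] tolerates all locally $L^p$ disturbances if and only if $p\ge2$. It also tolerates all locally $1/2$-Hölder integrated disturbances and noises, whatever their size.
3. Without noise, the spectral conditions of [1], [2] can be weakened to an entrywise condition that is necessary and sufficient.

The result [1, Thm. 1] is contained in the case of zero roughness. Under hypotheses that are uniform in time, we also show that the correction terms stay bounded (Theorem 2).

Section II states the problem, and Section III analyzes the disagreement near the boundary. Section IV proves the main results, and Section V evaluates the threshold. Section VI treats time-varying graphs and feedback. Section VII gives examples, and Section VIII concludes.

## II. Preliminaries and Problem Setting

**Notation:** Inequalities and absolute values of vectors are entrywise. We write $\mathbf 1$ for the vector of ones, $e_j$ for the $j$-th unit vector, $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\tau\downarrow0$.

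### A. Multi-agent systems

Agent $i$ evolves according to
$$x_i(t)=x_i(0)+\int_0^t\big[f_i(x_i)+g_i(u_i)+w_i\big]\,ds+W_i(t),\tag{1}$$
where $W_i$ is continuous and $W_i(0)=0$. The model of [1] has $W_i=0$. An absolutely continuous $W_i$ represents an additional, possibly unbounded, disturbance $\dot W_i$. Nowhere differentiable $W_i$ are also allowed.

We fix a target agent $i$ and drop its index. As in [1], we work with scalar states. Until Section VI-B, $g(u)$ and $w$ are regarded as functions of time along the trajectory.

**Assumption 1.** The map $f$ is locally Lipschitz, $g(u)$ is locally integrable, and $w$ is measurable and locally bounded. The trajectory $x$ exists on $[0,\infty)$.

### B. Communication graph

Label the agents that estimate $x$ by $1,\dots,\eta$. Let $a_{jl}\ge0$, with $a_{jj}=0$, be the weight with which $j$ receives the estimate of $l$. Let $h_j\ge0$ be the weight with which $j$ receives $x$. Define
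$$d_j=h_j+\sum_l a_{jl},\qquad M=\operatorname{diag}(d_1,\dots,d_\eta)-[a_{jl}].$$
Then $M\mathbf 1=h$. In [1], $[a_{jl}]$ is a symmetric $0$–$1$ matrix and $h_j$ counts the common neighbors of $j$ and the target.

**Assumption 2.** Every estimator can be reached, along a directed path of estimators, from some $j$ with $h_j>0$.

For symmetric weights this is equivalent to $M\succ0$, which holds in the setting of [1]. In a digraph, following shortest paths shows that it holds for the agents at distance $2,\dots,k$ from the target, when those at distance $2$ receive $x$ by relay.

### C. State estimates

Let $\hat x_j$ and $\hat g_j$ be the estimates of $x$ and $g(u)$ held by $j$. Set $\tilde x_j=\hat x_j-x$ and $\tilde g_j=\hat g_j-g(u)$. Agent $j$ has access to
$$\xi_j=\sum_l a_{jl}(\hat x_j-\hat x_l)+h_j(\hat x_j-x)+n_j,$$
where the continuous signal $n_j$ collects measurement and link errors. Thus
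$$\xi=M\tilde x+n.\tag{2}$$
Given funnel widths $\rho_j(t)$, the observer is
$$\dot{\hat x}_j=f(\hat x_j)+\hat g_j-\phi_j,\qquad \phi_j=\varphi(\rho_j,\xi_j).\tag{3}$$

We consider two correction laws, each with an order $\gamma$ and a gauge $\omega$:
$$\varphi(\rho,\xi)=\frac{2\rho}{\rho^2-\xi^2}\ln\frac{\rho+\xi}{\rho-\xi},\qquad \gamma=1,\qquad \omega(\tau)=\sqrt{\tau\ln(1/\tau)},\tag{L}$$
$$\varphi(\rho,\xi)=\operatorname{sgn}(\xi)\big[(\rho-|\xi|)^{-\gamma}-\rho^{-\gamma}\big],\qquad\gamma>0,\qquad \omega(\tau)=\big((1+\gamma)\tau\big)^{\frac1{1+\gamma}}.\tag{P}$$
With (L), equation (3) is exactly the observer [1, Eq. (12)]. Both laws are continuously differentiable on $|\xi|<\rho$, and odd and increasing in $\xi$.

**Assumption 3.** Each $\rho_j$ is positive and locally Lipschitz, each $\tilde g_j$ is measurable and locally bounded, and $|\xi(0)|<\rho(0)$.

**Remark 1.** If $g(u)$ is locally bounded in time, one can take $\hat g_j=0$. No input observer is then needed, even when the input grows without bound.

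By Carathéodory's theorem, (3) has a unique maximal solution with $|\xi|<\rho$. We denote its interval of existence by $[0,T)$.

### D. Problem formulation

The disturbance $W$ and the noise $n$ enter the disagreement through the *forcing* $y=n-hW$.

**Definition 1.** The *roughness* of $y$ at $t>0$ is the vector $R(t)\in[0,\infty]^\eta$ with entries
$$R_j(t)=\limsup_{\tau\downarrow0}\frac{|y_j(t)-y_j(t-\tau)|}{\omega(\tau)}.$$

Since $\tau=o(\omega)$, locally Lipschitz signals have zero roughness.

**Problem 1.** Find all $b\in\mathbb R^\eta_{\ge0}$ such that $T=\infty$ whenever $R(t)\le b$ for all $t>0$. Given performance functions $\delta_j$, find the widths $\rho_j$ that guarantee $|\tilde x_j|<\delta_j$.

## III. Disagreement Dynamics

Define
$$\beta_j=f(\hat x_j)-f(x)+\tilde g_j-w,\qquad v(t)=\int_0^t(\beta-\phi)\,ds.$$
Then $\tilde x=\tilde x(0)+v-\mathbf 1W$, and (2) gives
$$\xi(t)-\xi(s)=M\big[v(t)-v(s)\big]+y(t)-y(s),\qquad \dot v=\beta-\phi.\tag{4}$$

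### A. Comparison estimates

The first lemma collects standard M-matrix facts.

**Lemma 1.** The matrix $M$ is invertible and $M^{-1}\ge0$. Let $\pi=M^{-1}\mathbf 1>0$ and $q=\pi+\mathbf 1$. If $\theta\ge0$, $\nu\le\theta q$ and $\nu_j=\theta q_j$, then $(M\nu)_j\ge\theta$.

*Proof.* Suppose that $M\nu\ge0$ and that $\nu$ has a negative minimum at $j$. Every term of
$$(M\nu)_j=h_j\nu_j+\sum_la_{jl}(\nu_j-\nu_l)$$
is nonpositive. Hence $h_j=0$, and every in-neighbor of $j$ is also a minimizer. Repeating this step contradicts Assumption 2. Thus $M\nu\ge0$ implies $\nu\ge0$, which proves the first claim. For the second, the off-diagonal entries of $M$ are nonpositive, so $(M\nu)_j\ge\theta(Mq)_j=\theta(1+h_j)$. ∎

Since $M^{-1}$ has no zero row, (2) yields
$$|\tilde x(t)|<M^{-1}\big(\rho(t)+|n(t)|\big),\qquad t\in[0,T).\tag{5}$$

For widths in a fixed compact subset of $(0,\infty)$, let $\Psi(\varepsilon)<\infty$ be the supremum of $|\varphi(\rho,\xi)|$ over $|\xi|\le\rho-\varepsilon$. Set $\Psi(\varepsilon)=0$ if there are no such points. The next estimate does not depend on the distance of $\xi$ from the boundary. It is in the spirit of the estimates for reflection in an orthant [9].

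**Lemma 2.** Let (4) hold on $[s,t]$ with $|\xi|<\rho$ and $\|\beta\|,\|\dot\rho\|\le B$. Put $D=\max_{t'\in[s,t]}\|y(t')-y(s)\|$. Then, for every $\varepsilon>0$,
$$|v(t)-v(s)|\le\big[\varepsilon+D+(B+\Psi(\varepsilon))(t-s)\big]\,q.$$

*Proof.* Let $\theta(t')=\varepsilon+D+(B+\Psi(\varepsilon))(t'-s)$. Suppose that $v(t')-v(s)<\theta(t')q$ first fails at time $t'$, in component $j$. By Lemma 1 and (4),
$$\xi_j(t')\ge\xi_j(s)+\theta(t')-D>-\rho_j(s)+\varepsilon+B(t'-s)\ge-\rho_j(t')+\varepsilon.$$
Hence $-\phi_j\le\Psi(\varepsilon)$ near $t'$, and there $\dot v_j\le B+\Psi(\varepsilon)\le\dot\theta q_j$ almost everywhere. So $v_j-v_j(s)-\theta q_j$ is nonincreasing near $t'$ and cannot reach zero from below. The lower bound follows by symmetry. ∎

### B. Behavior at the funnel boundary

Let $\alpha(\tau)=(\ln(1/\tau))^{-1/2}$. For small $\tau$, both $\alpha$ and $\omega$ are increasing. Moreover, $\alpha\to0$ and $\alpha\omega'\to\infty$ as $\tau\downarrow0$.

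**Lemma 3.** For both laws, uniformly for $\rho$ and $\kappa$ in compact subsets of $(0,\infty)$,
$$\varphi\big(\rho,\rho-\kappa\omega(\tau)\big)=\kappa^{-\gamma}\omega'(\tau)\big[1+o(\alpha(\tau))\big].$$

*Proof.* For (P), we have $\omega'=\omega^{-\gamma}$, so the left side equals $\kappa^{-\gamma}\omega'+O(1)$. For (L), put $r=\kappa\omega$ and $\ell=\ln(1/\tau)$. Then
$$r\,\varphi(\rho,\rho-r)=\frac{2\rho}{2\rho-r}\ln\frac{2\rho-r}{r}=\frac\ell2+O(\ln\ell),\qquad \omega\omega'=\frac{\ell-1}{2}.$$
The quotient of these two expressions is $1+O(\ell^{-1}\ln\ell)=1+o(\alpha)$. ∎

**Definition 2.** A vector $b\in\mathbb R^\eta_{\ge0}$ is an *overload* if there is a nonzero $z\ge0$ such that
$$(Mz)_j+z_j^{-1/\gamma}\le b_j\qquad\text{for all $j$ with } z_j>0.\tag{6}$$
Such a $z$ is called a *certificate*.

Every vector above an overload is an overload. The zero vector is not one, since $(Mz)_j\ge0$ at a largest entry of $z$.

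The next lemma extracts a certificate from any boundary contact. No self-similarity of the forcing is assumed. A logarithmic change of time like the one below is used for the scalar Loewner equation in [10].

**Lemma 4.** Let (4) hold on a bounded interval $[t_0,T)$, with $|\xi|<\rho$ and $\beta$ bounded and measurable. Let $y$ be continuous, and $\rho$ positive and Lipschitz, on $[t_0,T]$. Then $\xi(T):=\lim_{t\uparrow T}\xi(t)$ exists. If
$$S=\{j:|\xi_j(T)|=\rho_j(T)\}$$
is nonempty and $b=R(T)$ is finite, then $b$ is an overload, with a certificate whose support is $S$.

*Proof.* By Lemma 2, $v$ is uniformly continuous on $[t_0,T)$. Hence $v$ and $\xi$ have limits at $T$.

*Step 1: integrated corrections.* For $j\in S$, let $\sigma_j=\operatorname{sgn}\xi_j(T)$. For small $\tau>0$, define
$$Z_j(\tau)=\int_{T-\tau}^T|\phi_j|\,dt,\qquad r_j(\tau)=\rho_j(T-\tau)-|\xi_j(T-\tau)|.$$
Near $T$, the correction $\phi_j$ has the constant sign $\sigma_j$. Since $v_j$ converges and $\beta_j$ is bounded, $Z_j$ is finite. It is continuously differentiable for $\tau>0$. For $l\notin S$, the correction $\phi_l$ is bounded near $T$, and we set $Z_l=0$.

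For $j\in S$, we have $r_j=\sigma_j[\xi_j(T)-\xi_j(T-\tau)]+O(\tau)$. Thus (4) gives
$$r_j=-d_jZ_j+\sum_{l\in S}a_{jl}\sigma_j\sigma_lZ_l+\sigma_j\big[y_j(T)-y_j(T-\tau)\big]+O(\tau).$$
Using $\sigma_j\sigma_l\le1$ and $\tau=o(\omega)$, we obtain
$$0<r_j\le(b_j+o(1))\,\omega-(MZ)_j,\qquad j\in S.\tag{7}$$
For $l\notin S$, we have $(MZ)_l\le0$. Hence $MZ\le(b+o(1)\mathbf 1)\omega$. Since $M^{-1}\ge0$, the numbers
$$z_j=\limsup_{\tau\downarrow0}\,Z_j(\tau)/\omega(\tau)$$
are finite. They vanish outside $S$.

*Step 2: choice of scales.* Fix $j\in S$ and regard $\zeta=Z_j/\omega$ as a function of $s=\ln\omega(\tau)$. It is bounded as $s\to-\infty$, and
$$\frac{d\zeta}{ds}=\frac{Z_j'}{\omega'}-\zeta.$$
There is a sequence $s_m\to-\infty$ along which $\zeta\to z_j$ and $d\zeta/ds\to0$. This is the fluctuation lemma [11]. If $\zeta$ converges, apply the mean value theorem on unit intervals. Otherwise, take local maxima whose values tend to the upper limit.

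Along the corresponding $\tau_m\downarrow0$, we have $Z_j/\omega\to z_j$ and $\limsup Z_l/\omega\le z_l$ for every $l$. Together with (7), this gives
$$\frac{Z_j'(\tau_m)}{\omega'(\tau_m)}\to z_j,\qquad 0\le\limsup_m\frac{r_j(\tau_m)}{\omega(\tau_m)}\le b_j-(Mz)_j.$$

*Step 3: the certificate.* Take $\kappa>b_j-(Mz)_j$. Then $r_j(\tau_m)\le\kappa\omega(\tau_m)$ for large $m$. Since $Z_j'(\tau)=|\phi_j(T-\tau)|$, monotonicity of $\varphi$ and Lemma 3 give $z_j\ge\kappa^{-\gamma}$. Thus $z_j>0$ and $z_j^{-1/\gamma}\le\kappa$. Letting $\kappa$ decrease to $b_j-(Mz)_j$ proves (6) for this $j$. The sequence $\tau_m$ depends on $j$, but the vector $z$ does not. Hence $z$ is a certificate. ∎

## IV. $k$-hop Prescribed Performance State Observer under Rough Disturbances

We can now solve Problem 1.

**Theorem 1.** Consider the target (1) and the observer (3), with law (L) or (P), under Assumptions 1–3.

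**(i)** If, for every $t>0$, the vector $R(t)$ is finite and is not an overload, then $T=\infty$. In that case $|\tilde x_j(t)|<\delta_j(t)$ for all $j$ and $t\ge0$, provided that
$$M^{-1}\big(\rho(t)+|n(t)|\big)\le\delta(t),\qquad t\ge0.\tag{8}$$

For the converses, let $f$ be globally Lipschitz. Fix the widths, the time signals $w$, $g(u)$, $\hat g$, initial values with $|M\tilde x(0)|<\rho(0)$, and any $t_1>0$.

**(ii)** If $n=0$ and $W(t)=-Vt$, then $\tilde x(t_1)\to M^{-1}\rho(t_1)$ as $V\to\infty$. Hence, without noise, (8) is necessary at every positive time, even if the added disturbance $\dot W$ is restricted to constants.

**(iii)** For every overload $b$, there are absolutely continuous $W$ and $n$, vanishing at $0$, such that
$$R(t_1)=b,\qquad R(t)=0\ \text{ for } t\ne t_1,\qquad T=t_1.$$
If $b$ is a multiple of $h$, one can take $n=0$.

In particular, for globally Lipschitz $f$, the funnels withstand every forcing of roughness at most $b$ if and only if $b$ is not an overload.

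*Proof.* (i) Suppose $T<\infty$. By (5) and continuity of $x$, the estimates are bounded on $[0,T)$, and so is $\beta$. By Lemma 4, $\xi$ converges at $T$, and therefore so does $\hat x$. If $|\xi(T)|<\rho(T)$, the solution can be continued, contradicting maximality. Otherwise Lemma 4 shows that $R(T)$ is an overload, contradicting the hypothesis. The error bound follows from (5).

In the rest of the proof, $\|n\|\le1$. By (5) and the global Lipschitz bound, there is then a constant $B$, independent of $W$ and $n$, such that $\|\beta\|,\|\dot\rho\|\le B$ on $[0,t_1]\cap[0,T)$. We write $r(t)=\rho(t)-\xi(t)>0$.

(ii) The forcing is Lipschitz, so $T=\infty$ by (i). Put
$$\nu=M^{-1}\rho-\tilde x=M^{-1}r\ge0.$$
Then $\dot\nu_j\le C+\phi_j-V$ almost everywhere on $[0,t_1]$, with $C$ independent of $V$. Given $\varepsilon>0$, set
$$\Theta=\|\nu(0)\|/t_1,\qquad\theta(t)=\varepsilon+\Theta(t_1-t),$$
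and take $V>C+\Psi(\varepsilon/2)+\Theta\|q\|$.

Initially $\nu<\theta q$. Suppose this first fails at some time in $(0,t_1]$, in component $j$. At that time Lemma 1 gives $r_j=(M\nu)_j\ge\varepsilon$. Nearby, $\phi_j\le\Psi(\varepsilon/2)$, so $\dot\nu_j<-\Theta q_j=\dot\theta q_j$. This excludes contact from below. Hence $0\le\nu(t_1)<\varepsilon q$, which proves (ii).

(iii) Let $z$ be a certificate for $b$, with support $S$. Let $t_0=t_1-\tau_0$, where $\tau_0\in(0,t_1)$ will be chosen small.

*Step 1: the forcing.* On $[0,t_0]$, take $n=0$ and $W=-Vt$. On $[t_0,t_1)$, write $\tau=t_1-t$ and impose
$$\dot y(t)=\big(1+\alpha(\tau)\big)\,\omega'(\tau)\,b.\tag{9}$$
In general we realize (9) through $n$, with $W$ constant. If $b=ch$, we realize it through $\dot W=-c(1+\alpha)\omega'$, with $n=0$. Both signals are constant after $t_1$.

Since $\int_0^\tau(1+\alpha)\omega'\,ds=(1+o(1))\omega(\tau)$, the roughness is as stated, and $\|n\|\le1$ for small $\tau_0$. The roughness vanishes before $t_1$, so the proof of (i) gives $T\ge t_1$.

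*Step 2: signs of the corrections.* Apply Lemma 2 and (4), choosing first $\varepsilon$ and then $\tau_0$ small. This ensures, independently of $V$, that
$$\|\xi(t)-\xi(t_0)\|\le\tfrac12\min_j\min_{[0,t_1]}\rho_j,\qquad t\in[t_0,t_1).$$
Therefore, if $\xi(t_0)\ge\rho(t_0)/2$, all corrections $\phi_l$ are nonnegative on $[t_0,t_1)$.

*Step 3: a shrinking barrier.* For $j\in S$, define
$$\bar r_j(\tau)=\big[(1+\alpha(\tau))z_j\big]^{-1/\gamma}\omega(\tau).$$
Since $\alpha$ is increasing, $\bar r_j'\le z_j^{-1/\gamma}\omega'$. By (4), almost everywhere on $[t_0,t_1)$,
$$\frac{d}{dt}\big[r_j(t)-\bar r_j(t_1-t)\big]\le E_j(t):=C+(M\phi)_j-\dot y_j+z_j^{-1/\gamma}\omega'(\tau),$$
where $C$ depends only on $B$ and $M$. The function $E_j$ is continuous.

Consider a time at which $\phi\ge0$, $r_l\le\bar r_l$ for all $l\in S$, and $r_j=\bar r_j$ for some $j\in S$. Lemma 3 and monotonicity of $\varphi$ give
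$$\phi_j=(1+\alpha)z_j\omega'+o(\alpha\omega'),\qquad \phi_l\ge(1+\alpha)z_l\omega'+o(\alpha\omega')\quad\text{for all } l.$$
For $l\notin S$, the second relation holds because $z_l=0$. By (9) and (6),
$$E_j\le\omega'\Big[(1+\alpha)\big((Mz)_j-b_j\big)+z_j^{-1/\gamma}+o(\alpha)\Big]\le-\alpha\omega'\big[z_j^{-1/\gamma}+o(1)\big].$$
The remainders are uniform in $V$. Fix $\tau_0$ so small that the last expression is negative for all $\tau\le\tau_0$ and $j\in S$.

*Step 4: contact.* By (ii), applied at time $t_0$, we have $r(t_0)\to0$ as $V\to\infty$. Choose $V$ such that $\xi(t_0)\ge\rho(t_0)/2$ and $r_j(t_0)<\bar r_j(\tau_0)$ for all $j\in S$.

Suppose some $r_j$ with $j\in S$ reaches $\bar r_j$ before $t_1$, and take the first such time. By Steps 2 and 3, $E_j<0$ near that time, which is impossible for a contact from below. Hence
$$0<r_j(t)<\bar r_j(t_1-t)\to0\quad\text{as } t\uparrow t_1,\qquad j\in S.$$
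All agents in $S$ reach their boundaries at $t_1$, so $T=t_1$. ∎

**Remark 2.** For $W=n=0$, we have $R=0$. Also, $(M^{-1}\rho)_j\le\|\rho\|_2/\sigma_{\min}(M)$, where $\sigma_{\min}$ is the smallest singular value. Thus the condition $\|\rho\|_2\le\sigma_{\min}(M)\min_j\delta_j$ of [1], [2] implies (8), and part (i) contains [1, Thm. 1]. Part (i) extends componentwise to vector states, because Lemma 4 uses only the boundedness of $\beta$.

**Corollary 1.** Under Assumptions 1–3, let $n=0$ and let $W$ be locally absolutely continuous with $\dot W\in L^p_{\rm loc}$. If $p\ge1+1/\gamma$, then $T=\infty$. In the setting of Theorem 1(iii), this fails for every $p\in[1,1+1/\gamma)$. For (L), the critical exponent is $2$, and $T=\infty$ also holds for all locally $1/2$-Hölder $W$ and $n$.

*Proof.* For $p=1+1/\gamma$, Hölder's inequality gives
$$|W(t)-W(t-\tau)|\le\tau^{1/(1+\gamma)}\|\dot W\|_{L^p[t-\tau,t]}=o(\omega).$$
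Hence $R=0$. Larger $p$ follow by inclusion. For (L), we have $\sqrt\tau=o(\omega)$, which proves the last claim.

Conversely, if $h_j>0$, then $e_j$ is a certificate for $ch$ with $c=(d_j+1)/h_j$. The disturbance constructed in (9) belongs to $L^p$ for every $p<1+1/\gamma$. ∎

When the hypotheses are uniform in time, so is the distance to the boundary.

**Theorem 2.** In addition to Assumptions 1–3, let $f$ be globally Lipschitz, and let $w$, $\tilde g_j$, $n_j$, $\rho_j$, $1/\rho_j$ and $\dot\rho_j$ be bounded. Suppose that $b\in\mathbb R^\eta_{\ge0}$ is not an overload and that
$$\limsup_{\tau\downarrow0}\ \sup_{t\ge0}\frac{|y_j(t+\tau)-y_j(t)|}{\omega(\tau)}\le b_j\qquad\text{for all } j.$$
Then $\inf_{t\ge0}(\rho_j-|\xi_j|)>0$ for all $j$. In particular, the corrections $\phi_j$ are bounded on $[0,\infty)$.

*Proof.* Theorem 1 gives $T=\infty$, and (5) shows that $\beta$ is bounded. Suppose that $\min_j(\rho_j-|\xi_j|)\to0$ along some sequence $t_m$. Necessarily $t_m\to\infty$. On $[-1,0]$, consider the functions
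$$\xi(t_m+\cdot),\qquad\rho(t_m+\cdot),\qquad y(t_m+\cdot)-y(t_m),\qquad\int_{t_m}^{t_m+\cdot}\beta\,ds.$$
They are bounded and equicontinuous, by the hypotheses, Lemma 2 and (4). Along a subsequence they converge uniformly to $\xi^*$, $\rho^*$, $y^*$ and the primitive of a bounded function $\beta^*$. The width $\rho^*$ is positive and Lipschitz, $y^*$ has roughness at most $b$, and $\xi^*(0)$ lies on the funnel boundary.

None of the closed sets $\{\xi_j^*=\rho_j^*\}$ and $\{\xi_j^*=-\rho_j^*\}$ contains an interval. On such an interval, $\phi_j(t_m+\cdot)$ would diverge uniformly with a fixed sign. This would contradict the bound of Lemma 2 on the increments of $v_j$.

These finitely many nowhere dense sets cannot cover $[-1,0)$. Choose $t_0\in[-1,0)$ with $|\xi^*(t_0)|<\rho^*(t_0)$, and let $T^*\le0$ be the first boundary contact of $\xi^*$ after $t_0$. The corrections converge uniformly on compact subsets of $[t_0,T^*)$, so the limits satisfy (4) there. By Lemma 4, the roughness of $y^*$ at $T^*$ is an overload. Then so is $b$, a contradiction. ∎

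## V. Evaluation of the Threshold

Condition (6) involves neither the agent dynamics nor the funnel widths. In this section $\gamma=1$, as for the observer of [1].

Given $b$, let $G_j(z)$ be the larger root $s$ of
$$d_js^2-\Big(b_j+\sum_la_{jl}z_l\Big)s+1=0,$$
with $G_j(z)=0$ if there is no real root. Agent $j$ can evaluate $G_j$ from the values held by its in-neighbors.

**Proposition 1.** The iterates $z^{m+1}=G(z^m)$, started from $z^0=M^{-1}b$, decrease to a limit. This limit is nonzero if and only if $b$ is an overload.

*Proof.* On $\mathbb R^\eta_{\ge0}$, the map $G$ is order preserving and continuous along decreasing sequences. We have $d_jG_j(z^0)\le b_j+\sum_la_{jl}z^0_l=d_jz^0_j$. Hence the iterates decrease to a fixed point, and a nonzero fixed point satisfies (6) with equality.

Conversely, a certificate $z$ satisfies $z\le G(z)$ and $Mz\le b$. Thus $z\le z^0$, and by induction $z\le z^m$ for all $m$. ∎

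The set of overloads is closed. Indeed, along a convergent sequence of overloads, the certificates are bounded because $z\le M^{-1}b$. Their positive entries are bounded away from zero by (6). A subsequence therefore converges to a certificate.

We may thus define the disturbance and noise thresholds
$$c_W=\min\{c: ch\text{ is an overload}\},\qquad c_n=\min\{c: c\mathbf 1\text{ is an overload}\}.$$
For example, let $n=0$ and let $f$ be globally Lipschitz. By Theorem 1, all $W$ of roughness at most $c$ are tolerated if and only if $c<c_W$.

**Proposition 2.** The thresholds satisfy
$$\frac{2}{\sqrt{\max_jh_j}}\le c_W\le\min_{j:\,h_j>0}\frac{2\sqrt{d_j}}{h_j},\qquad\frac2{\sqrt{\max_j\pi_j}}\le c_n\le\frac2{\sqrt{\min_j\pi_j}}.$$

*Proof.* The upper bounds follow from the certificates $e_j/\sqrt{d_j}$ and $\pi/\sqrt{\min_j\pi_j}$.

Let $z$ be a certificate for $ch$, with largest entry $z_j$. Then $ch_j\ge h_jz_j+1/z_j$. This forces $h_j>0$ and $c\ge2/\sqrt{h_j}$.

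Let $z$ be a certificate for $c\mathbf 1$, and let $j$ attain $\theta=\max_l z_l/\pi_l$. Then $(Mz)_j\ge\theta(M\pi)_j=\theta$. Hence $c\ge\theta+1/(\theta\pi_j)\ge2/\sqrt{\pi_j}$. ∎

The lower bound on $c_W$ depends only on the largest pinning weight. It does not involve $k$ or the links among the estimators.

**Remark 3.** Let $n=0$, and let $W$ be a Brownian motion with variance $\sigma^2t$, $\sigma>0$. By Lévy's modulus of continuity, its roughness in the gauge of (L) is almost surely at most $\sqrt2\sigma$ at all times. Theorem 1(i) therefore applies almost surely when $\sqrt2\sigma<c_W$. With (P) and $\gamma>1$, it applies for every $\sigma$. Part (iii) is a worst-case statement and does not assert failure for Brownian paths of larger intensity.

## VI. Time-Varying Graphs and $k$-hop PPSO-Based Control

### A. Time-varying graphs

Partition $[0,\infty)$ by switching times $s_m$ with no finite accumulation point, where $s_0=0$. On each interval, let the set of estimators be fixed. Let the weights and widths be locally Lipschitz on the closure of the interval, with Assumption 2 and $\rho>0$ holding there. Keep the hypotheses on $f$, $x$, $w$ and $\tilde g$.

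**Corollary 2.** Suppose that $|\xi(s_m)|<\rho(s_m)$ at the start of every interval. Suppose also that, for every $t>0$, the roughness at $t$ of $s\mapsto n(s)-h(t^-)W(s)$ is finite and is not an overload for $M(t^-)$. Then the solution is global, and (5) holds with $M(t)$ in place of $M$.

*Proof.* The bound (5) holds while the solution exists, so $\tilde x$ and $\beta$ are bounded on bounded intervals. Suppose the solution exists on $[s_m,T)$, where $T$ is finite and no later than the next switch. There, (4) holds with the constant matrix $M(T^-)$ and the forcing
$$n(t)-h(T^-)W(t)+\big[M(t)-M(T^-)\big]\tilde x(t).$$
The last term is continuous and bounded by a constant times $T-t$. It therefore extends by zero to $T$ and does not change the roughness there. By Lemma 4, $\xi(T^-)$ exists and lies strictly inside the funnel. The solution thus reaches every switching time and continues beyond it. ∎

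The condition at the switching times is an assumption here, and we do not derive a dwell-time bound as in [2]. If $n=0$ and the set of estimators is unchanged, the condition follows from $|M(s_m)M(s_m^-)^{-1}|\,\rho(s_m^-)\le\rho(s_m)$, with the absolute value taken entrywise.

### B. Closed-loop operation

Return to a fixed graph, and let all agents run (3) with $\hat g=0$. Let each input $u_i$ be a function of the states and estimates available to agent $i$. Suppose that $f_i$, $g_i(u_i)$ and $w_i$ are continuous, and locally Lipschitz in the states and estimates. The signals $W_i$ and the noises are exogenous. Global existence of the trajectories is no longer assumed.

**Corollary 3.** Let Assumption 2, the conditions on $\rho$ and $\xi(0)$ in Assumption 3, and the roughness hypothesis of Theorem 1(i) hold for every target. Then the maximal closed-loop solution satisfies (5). It can end at a finite time only if the agents' states are unbounded before that time.

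*Proof.* Suppose the states are bounded on a maximal interval $[0,T)$ with $T<\infty$. By (5), the estimates are bounded. Hence so are the integrands in (1) and all the signals $\beta$. The states therefore converge at $T$. By Lemma 4, every disagreement vector converges to an interior point of its funnel. The solution can then be continued, a contradiction. ∎

## VII. Examples

The following values are computed analytically for law (L).

**Collective failure.** Let $h=\mathbf 1$, with arbitrary links among the estimators. The certificate $z=\mathbf 1$ and Proposition 2 give $c_W=2$. On the complete graph with unit weights, $d_j=\eta$. By Lemma 4, a contact of a single agent then requires $W$ to have roughness at least $2\sqrt\eta$. An analysis of one agent at a time thus overestimates the threshold by the factor $\sqrt\eta$.

On the same graph, with equal widths and no noise, (8) reads $\rho_j\le\delta_j$. The condition of [1] requires $\rho_j\le\min_l\delta_l/\sqrt\eta$.

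**A chain.** Let $\eta\ge2$ estimators form an undirected path with unit weights and $h=e_1$. By the proof of Proposition 2, a certificate for $ch$ has its largest entry at $j=1$. Let $\{1,\dots,m\}$ be the longest initial segment of its support.

- If $m=1$, then $c\ge2z_1+1/z_1\ge2\sqrt2$.
- If $m\ge2$, summing (6) over the segment gives $c\ge z_1+\sum_{j\le m}1/z_j\ge z_1+2/z_1\ge2\sqrt2$.

Together with Proposition 2, this gives $c_W=2\sqrt2$ for every length.

On the other hand, $\pi_1=\eta$ and $\pi_{j+1}-\pi_j=\eta-j$, so $c_n\le2/\sqrt\eta$. As the chain grows, its tolerance to rough target motion stays fixed, while its tolerance to rough measurement noise tends to zero.

**One estimator.** For comparison with the scalar theory, take $M=1$ and law (P) with $\gamma=1$. The critical increments are $2\omega(\tau)=2\sqrt{2\tau}$. Rescaling the barrier from $1/r$ to $2/r$ gives $4\sqrt\tau$, which agrees with Lind's constant [7].

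## VIII. Conclusion and Future Work

For scalar targets with globally Lipschitz drift, and under Assumptions 1–3, the inequalities (6) determine exactly the roughness that the $k$-hop PPSO tolerates on a directed graph. Without noise, the entrywise condition (8) determines exactly the admissible funnel widths.

Discontinuous noise and communication delays lie outside our model. It would also be useful to have an explicit value for the margin in Theorem 2, which we obtained by compactness.

## References

[1] T. Zaccherini, S. Liu and D. V. Dimarogonas, "Robust estimation and control for heterogeneous multi-agent systems based on decentralized $k$-hop prescribed performance observers," arXiv:2511.09269, 2025.

[2] T. Zaccherini, S. Liu and D. V. Dimarogonas, "Observer-based control for multi-agent systems under communication-task graph mismatch and directed switching topologies," arXiv:2610.28094, 2026.

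[3] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[4] J. G. Lee, S. Trenn and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," *Automatica*, vol. 141, 2022.

[5] P. Jagtap and D. V. Dimarogonas, "Distributed consensus of stochastic multi-agent systems with prescribed performance constraints," arXiv:2203.03665, 2022.

[6] D. E. Marshall and S. Rohde, "The Loewner differential equation and slit mappings," *J. Amer. Math. Soc.*, vol. 18, 2005.

[7] J. Lind, "A sharp condition for the Loewner equation to generate slits," *Ann. Acad. Sci. Fenn. Math.*, vol. 30, 2005.

[8] G. Di Nunno, Y. Mishura and A. Yurchenko-Tytarenko, "Sandwiched SDEs with unbounded drift driven by Hölder noises," arXiv:2012.11465.

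[9] J. M. Harrison and M. I. Reiman, "Reflected Brownian motion on an orthant," *Ann. Probab.*, vol. 9, 1981.

[10] J. Lind, D. E. Marshall and S. Rohde, "Collisions and spirals of Loewner traces," *Duke Math. J.*, vol. 154, 2010.

[11] W. M. Hirsch, H. Hanisch and J.-P. Gabriel, "Differential equation models of some parasitic infections: Methods for the study of asymptotic behavior," *Comm. Pure Appl. Math.*, vol. 38, 1985.
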